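# Sharp lower bounds for the degrees of freedom of PLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised degrees of freedom (GDoF) of Partial Least Squares regression can be negative. How negative they can be is determined here, for Gaussian errors and fixed designs with distinct eigenvalues. For any number $n$ of directions,
$$\mathrm{GDoF}\ \ge\ -\frac{3-2\sqrt2}{4}\,\frac{\|X\beta\|^2}{\sigma^2},$$
and for every $n\ge2$ suitable models attain this bound up to $O(n)$. The dependence on the number $m$ of regressors is also obtained. Suppose instead that each principal coefficient is at most $t$ standard errors in size. For fixed $n\ge 2$, the GDoF are then bounded below over all designs if and only if $t^2\le8$. Beyond that threshold the worst case decreases linearly in $m$, at an explicit rate. For $t\le1$, the conjectured inequality $\mathrm{GDoF}\ge n$ holds on every design.

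## 1. Introduction

Partial Least Squares (PLS) regression uses the response to choose its directions. For this reason it was long believed that $n$ directions cost at least $n$ degrees of freedom [5, 9]. Krämer and Sugiyama [8] studied the conjecture by means of the generalised degrees of freedom of [3, 12]. They proved it for one direction, provided that the largest eigenvalue of $X^TX$ is at most half of the trace. When there is no signal, the conjecture follows for every $n$ from de Jong's comparison of PLS with principal component regression [2].

Foschi [4] showed that the conjecture is false. He wrote the vector of shrinkage factors as an average of corner vectors, in agreement with an earlier formula of Blazère, Gamboa and Loubes [1]. Near some corners the factors are large and negative. When the response is concentrated there, the GDoF can fall below $n$, and even below zero. These examples use a very small noise level. They do not show how much signal is needed, or how large the failure can be for a given signal.

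These two questions are the subject of this paper. The lower bounds combine two known ingredients. One is the marginal dependence of a shrinkage factor on its own observation [4, Corollary 3.4]. The other is an inequality of Nemirovskii [10], which splits the spectrum at the smallest Ritz value and has recently been used to bound prediction errors (see [6]). They can be combined because the side on which an eigenvalue falls does not depend on the corresponding observation. This reduces the problem to inequalities for a single Gaussian variable. Designs with three clusters of eigenvalues then show that the reduction loses nothing at leading order.

On the opposite side, non-convex fitting procedures are known to allow more degrees of freedom than observations [7]. The elementary upper bound valid for all projections turns out to be sharp for PLS. To the author's knowledge, no sharp lower bound in terms of the signal strength was previously available.

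Section 2 introduces the model and states the results. Section 3 proves the bounds. Section 4 constructs the models that attain them.

## 2. Degrees of freedom for PLS regressions

Consider the model $\tilde y\sim N(X\beta,\sigma^2I)$. Here $X=U\Lambda^{1/2}V^T$ has rank $m$ and $\Lambda=\operatorname{diag}(\lambda)$. As in [4], the eigenvalues $\lambda_i$ are positive and distinct, there is no intercept, and $1\le n<m$. Put
$$x=U^T\tilde y/\sigma=\mu+\varepsilon,\qquad \mu=\Lambda^{1/2}V^T\beta/\sigma,\qquad\varepsilon\sim N(0,I_m).$$
Thus $\mu_i$ is the $i$-th principal coefficient divided by the standard error of its least squares estimator, and $\|\mu\|^2=\|X\beta\|^2/\sigma^2$. Almost surely $x$ has no zero element, and this is assumed throughout.

In these coordinates the PLS fit $\hat x$ is the orthogonal projection of $x$ on $\operatorname{span}(\Lambda x,\dots,\Lambda^nx)$. The shrinkages $\omega_i$, the relative residuals $z_i$ and the residuals $r_i$ are defined by
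$$\hat x_i=\omega_ix_i,\qquad z_i=1-\omega_i,\qquad r_i=z_ix_i .$$
One has $z_i=p(\lambda_i)$, where $p$ is the polynomial of degree at most $n$ with $p(0)=1$ and
$$\sum_i x_i^2\,p(\lambda_i)\,u(\lambda_i)=0\qquad\text{whenever }\deg u\le n,\ u(0)=0. \tag{1}$$
Let $[m,n]$ be the family of $n$-subsets of $\{1,\dots,m\}$. By [1, Theorem 4.1] or [4, Theorem 2.3],
$$z_i=\frac{\sum_{\tau\in[m,n]}\alpha_\tau\prod_{j\in\tau}(1-\lambda_i/\lambda_j)}{\sum_{\tau\in[m,n]}\alpha_\tau},\qquad 
\alpha_\tau=\prod_{j\in\tau}x_j^2\lambda_j^2\prod_{\{j<l\}\subseteq\tau}(\lambda_j-\lambda_l)^2. \tag{2}$$
The quantity of interest is
$$\mathrm{GDoF}=\mathrm E\sum_i\frac{\partial\hat x_i}{\partial x_i}.$$

### 2.1. Main results

The signal is first measured by its total size. For $\rho\ge0$ define
$$L(m,\rho)=\begin{cases}-\dfrac{3-2\sqrt2}{4}\,\rho,&\rho\le(16+12\sqrt2)\,m,\\[2ex] \dfrac{3m-\sqrt{m(m+\rho)}}{2},&\text{otherwise,}\end{cases}
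\qquad H(m,\rho)=\frac{m+\sqrt{m(m+\rho)}}2 .$$

**Theorem 2.1.** *If $\|\mu\|^2\le\rho$, then for every design and every $n$,*
$$-\frac{3-2\sqrt2}{4}\,\rho\ \le\ L(m,\rho)\ \le\ \mathrm{GDoF}\ \le\ H(m,\rho).$$

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. Let $2\le n\le m/2$ and $\rho\ge0$.*

**a)** *Some model with $m$ regressors and $\|\mu\|^2\le\rho$ has $\mathrm{GDoF}\le L(m,\rho)+cn\sqrt{1+\rho/m}$.*

**b)** *If $\rho\ge m$, some such model has $\mathrm{GDoF}\ge H(m,\rho)-cn\sqrt{1+\rho/m}$.*

Taking $m\ge\max(2n,\rho)$ shows that, for $n\ge2$, the infimum of the GDoF over designs of all sizes is $-\frac{3-2\sqrt2}4\rho+O(n)$.

Next, the principal coefficients are bounded one at a time. For $t\ge0$ put $q=\sqrt{1+t^2}$ and
$$\gamma(t)=0\quad\text{if }t^2\le8,\qquad\gamma(t)=\frac{(q-3)^2}{4(q-2)}\quad\text{if }t^2>8 .$$

**Theorem 2.3.** *For each $t\ge0$ there is a constant $c_t$ with the following properties.*

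**a)** *Every model with $\max_i|\mu_i|\le t$ has $\mathrm{GDoF}\ge-\gamma(t)\,m-c_tn$.*

**b)** *Whenever $2\le n<m$, some model with $\max_i|\mu_i|\le t$ has $\mathrm{GDoF}\le-\gamma(t)\,m+c_tn$.*

*In particular, for fixed $n\ge2$, the GDoF are bounded below over these models if and only if $t^2\le8$.*

So coefficients of three standard errors already allow arbitrarily negative GDoF with two directions. With coefficients of at most one standard error, the original conjecture is true.

**Theorem 2.4.** *For every model and every $n$,*
$$\mathrm{GDoF}\ \ge\ n-\frac25\sum_{i:\,|\mu_i|>1}\mu_i^2 .$$

The restriction to $n\ge2$ in Theorem 2.2(a) is necessary, because one direction gives a different order.

**Proposition 2.5.** *If $n=1$ and $\|\mu\|^2\le\rho$, then $\mathrm{GDoF}\ge1-\sqrt{1+\rho/2}$. There is $c'>0$ such that, for all large $\rho$, some such model with $m=2$ has $\mathrm{GDoF}\le-c'\sqrt\rho$.*

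Table 1 lists some numerical values.

*Table 1. Extreme values of $\mathrm{GDoF}/m$ as $m\to\infty$, for fixed $n\ge2$.*

| $t^2$ | 1 | 8 | 15 | 35 | 99 |
|---|---|---|---|---|---|
| infimum under $\sum_i\mu_i^2\le mt^2$ | −0.043 | −0.343 | −0.643 | −1.5 | −3.5 |
| infimum under $\max_i\mu_i^2\le t^2$ | 0 | 0 | −0.125 | −0.563 | −1.531 |
| supremum under $\sum_i\mu_i^2\le mt^2$ | 1.207 | 2 | 2.5 | 3.5 | 5.5 |

## 3. The bounds

### 3.1. The marginal structure of the shrinkages

The following lemma is the $i$-th coordinate of [4, Corollary 3.4].

**Lemma 3.1.** *For each $i$ there are $\zeta_i\in\mathbb R$ and $g_i>0$, neither depending on $x_i$, such that*
$$z_i=\zeta_ih_i,\qquad h_i=\frac1{1+g_ix_i^2}.$$
*The number $\zeta_i$ is an average of the products $\prod_{j\in\tau}(1-\lambda_i/\lambda_j)$ with $i\notin\tau$. Moreover, $\sum_i(1-h_i)=n$.*

*Proof.* The terms with $i\in\tau$ vanish in the numerator of (2). Let $\zeta_i$ be the ratio (2) with both sums restricted to $\tau\not\ni i$, and define $g_i$ by
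$$g_ix_i^2=\sum_{\tau\ni i}\alpha_\tau\Big/\sum_{\tau\not\ni i}\alpha_\tau .$$
Then $z_i=\zeta_ih_i$ and $1-h_i=\sum_{\tau\ni i}\alpha_\tau/\sum_\tau\alpha_\tau$. These numbers sum to $n$, since each $\tau$ has $n$ elements. ∎

For a fixed design, $z_i$ and $\partial r_i/\partial x_i=\zeta_i(2h_i^2-h_i)$ are therefore bounded. Gaussian integration by parts [11] gives
$$\mathrm{GDoF}=\mathrm E[\varepsilon^T\hat x]=\sum_i\big(1-\mathrm E[\varepsilon_ir_i]\big). \tag{3}$$

The upper bound in Theorem 2.1 follows at once. An orthogonal projection satisfies $\|\hat x-x/2\|=\|x\|/2$. Hence, by the Cauchy–Schwarz inequality,
$$\mathrm{GDoF}=\frac m2+\mathrm E\big[\varepsilon^T(\hat x-x/2)\big]\le H(m,\rho).$$

### 3.2. Splitting the spectrum

By (1), $p$ is an orthogonal polynomial of degree $n$ for the measure $\sum_jx_j^2\lambda_j\delta_{\lambda_j}$. Its zeros, the Ritz values, satisfy $0<\theta_1<\dots<\theta_n$. Let
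$$\mathcal L=\{i:\lambda_i<\theta_1\}.$$

**Lemma 3.2.**

**a)** *Whether $i\in\mathcal L$ does not depend on $x_i$. If $i\in\mathcal L$, then $0\le\zeta_i\le1$.*

**b)** *One has $\sum_ir_i(r_i-x_i)=0$ and $\sum_{i\notin\mathcal L}r_ix_i\le0$.*

Part b) is a form of Nemirovskii's inequality. A proof is included for completeness.

*Proof.* a) Gauss quadrature at the Ritz values is exact up to degree $2n-1$ and has positive weights $\nu_l$. For every polynomial $f$ of degree less than $n$,
$$\sum_jx_j^2\lambda_j(\lambda_j-\lambda_i)f(\lambda_j)^2=\sum_{l=1}^n\nu_l(\theta_l-\lambda_i)f(\theta_l)^2 .$$
The right side is a positive definite form in $f$ exactly when $i\in\mathcal L$. The left side does not involve $x_i$.

If $i\in\mathcal L$, it follows that $z_i=\prod_l(1-\lambda_i/\theta_l)\in(0,1)$ for every $x_i\ne0$. Letting $x_i\to0$ gives $\zeta_i\in[0,1]$.

b) The identity is (1) with $u=p-1$. For the inequality, write $p(\xi)=(1-\xi/\theta_1)p_1(\xi)$ and take $u=1-p_1$.

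On $[0,\theta_1)$ one has $p>0$ and $p_1\le1$, so $pu\ge0$. On $[\theta_1,\infty)$ one has $pp_1\le0$, so $pu\ge p$. Therefore (1) gives $0\ge\sum_{i\notin\mathcal L}x_i^2p(\lambda_i)$. ∎

### 3.3. Reduction to one variable

In the one-variable calculations of this section, $x$, $\mu$, $\varepsilon$ and $r$ are scalars. Let $x\sim N(\mu,1)$ and $\varepsilon=x-\mu$. For constants $\zeta\in\mathbb R$ and $g\ge0$ put
$$h=\frac1{1+gx^2},\qquad r=\zeta xh,\qquad e=\mathrm Eh,\qquad S=\mathrm Ex^2=1+\mu^2 .$$
Given $A>0$ and $D\ge-A$, define
$$F_-=1-\mathrm E[(\varepsilon+Ax)r]+A\,\mathrm Er^2,\qquad 
F_+=1-\mathrm E[(\varepsilon-Dx)r]+A\,\mathrm Er^2 .$$

**Proposition 3.3.** *Let $F_i$ be $F_-$ if $i\in\mathcal L$ and $F_+$ otherwise, evaluated at $(\mu_i,\zeta_i,g_i)$. Let $e_i$ be the corresponding value of $e$. Then*
$$\mathrm{GDoF}\ge\sum_i\mathrm EF_i,\qquad\sum_i\mathrm E(1-e_i)=n .$$

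*Proof.* By (3), Lemma 3.2(b) and $A+D\ge0$,
$$\mathrm{GDoF}\ge\sum_i\mathrm E\big[1-\varepsilon_ir_i+Ar_i(r_i-x_i)+(A+D)\mathbf 1_{\{i\notin\mathcal L\}}r_ix_i\big].$$
In the $i$-th term, condition on $(x_j)_{j\ne i}$. This fixes $\zeta_i$, $g_i$ and the indicator, while $x_i$ remains $N(\mu_i,1)$. The conditional expectation is $F_i$. The second claim follows in the same way from $\sum_i(1-h_i)=n$. ∎

It thus suffices to bound $F_-$ for $\zeta\in[0,1]$ and $F_+$ for all real $\zeta$. Three facts will be used repeatedly.

First, integration by parts gives
$$a:=\mathrm E[\varepsilon xh]=\mathrm E[2h^2-h]=e-2g\,\mathrm E[x^2h^2]\le e\le1 . \tag{4}$$
Second, put $s=\mathrm E[\varepsilon r]=\zeta a$. Bessel's inequality gives $\mathrm Er^2\ge(\mathrm Er)^2+s^2$, and so
$$F_-=1-(1+A)s-A\mu\,\mathrm Er+A\,\mathrm Er^2\ \ge\ (1-s)(1-As)-\frac{A\mu^2}4 . \tag{5}$$
Third, completing the square in $r$ gives
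$$F_+\ge1-\frac{\mathrm E(\varepsilon-Dx)^2}{4A}=1-\frac{(1-D)^2+D^2\mu^2}{4A}. \tag{6}$$

### 3.4. Signals of bounded total size

*Proof of the lower bounds in Theorem 2.1.* Take $D=A$ with $0<A\le3-2\sqrt2$, so that $(1-A)^2\ge4A$. If $\zeta\in[0,1]$, then $s\le1$ by (4), and (5) gives $F_-\ge-A\mu^2/4$. Together with (6), this shows that in both cases
$$F_i\ge1-\frac{(1-A)^2}{4A}-\frac{A\mu_i^2}4 .$$
By Proposition 3.3,
$$\mathrm{GDoF}\ge\frac{3m}2-\frac m{4A}-\frac{A(m+\rho)}4 .$$
At $A=3-2\sqrt2$ the right side is $-(3-2\sqrt2)\rho/4$. Its maximum over the permitted range is reached at $A=\min\{3-2\sqrt2,\sqrt{m/(m+\rho)}\}$ and equals $L(m,\rho)$. ∎

*Proof of the bound in Proposition 2.5.* Take $A\in(0,1]$ and $D=-A$, so that $F_+=F_-$. The product $(1-s)(1-As)$ in (5) is always at least $-(1-A)^2/(4A)$, and it is non-negative unless $s>1$.

For $n=1$, Lemma 3.1 gives $\zeta<1$. Thus $s=\zeta a>1$ forces $a<0$. Since $a\ge2e^2-e$, this implies $2(1-e)>1$. In every case, therefore,
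$$F_i\ge-2(1-e_i)\frac{(1-A)^2}{4A}-\frac{A\mu_i^2}4 .$$
Summing gives $\mathrm{GDoF}\ge1-1/(2A)-A(2+\rho)/4$. Now choose $A=(1+\rho/2)^{-1/2}$. ∎

### 3.5. Signals with bounded coefficients

*Proof of Theorem 2.3(a).* It is enough to treat $t^2\ge8$, that is $q\ge3$. Write $\gamma=\gamma(t)$ and take
$$A=\frac{q-2}{q^2},\qquad D=\frac1q .$$
Note that $1+\gamma=(q-1)^2/(4(q-2))$ and $1\le S\le q^2$.

Suppose first that $g=0$, so that $r=\zeta x$. For $\zeta\in[0,1]$,
$$F_-=(1-\zeta)(1-AS\zeta)\ge(1-\zeta)\big(1-(q-2)\zeta\big)\ge-\gamma .$$
For every real $\zeta$,
$$F_+\ge1-\frac1{4A}\Big(\frac1{\sqrt S}-\frac{\sqrt S}q\Big)^2\ge1-\frac{(1-1/q)^2}{4A}=-\gamma .$$

Now let $g>0$, and write $\|\cdot\|_2$ for the $L^2$ norm. Since $\mathrm P(|x|\ge1)\ge1/4$,
$$1-e\ge\frac14\,\frac g{1+g}\ge\frac{\min(1,g)}8 .$$
Consequently
$$\|x-xh\|_2\le\min\big(\|x\|_2,\ g\|x^3\|_2\big)=O_t(1-e).$$

For $\zeta\in[0,1]$, replacing $r=\zeta x$ by $r=\zeta xh$ thus changes $F_-$ by $O_t(1-e)$. For $F_+$, observe that
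$$\min_\zeta F_+=1-\frac1{4A}\Big(\mathrm E\Big[(\varepsilon-Dx)\frac{xh}{\|xh\|_2}\Big]\Big)^2,\qquad
\Big\|\frac{xh}{\|xh\|_2}-\frac x{\|x\|_2}\Big\|_2\le\frac{2\|x-xh\|_2}{\|x\|_2}.$$
So this minimum also differs from its value at $g=0$ by $O_t(1-e)$.

Hence $F_i\ge-\gamma-c_t(1-e_i)$, and Proposition 3.3 completes the proof. ∎

### 3.6. Weak signals

*Proof of Theorem 2.4.* Take $A=2/5$ and $D=1/4$. Put $b=\mathrm E[x^2h]$ and $v=\mathrm E[x^2h^2]$, and let $G_\pm=F_\pm-(1-e)$. Explicitly,
$$G_-=e-\zeta(a+Ab)+A\zeta^2v,\qquad G_+=e-\zeta(a-b/4)+A\zeta^2v .$$
By Proposition 3.3, it suffices to show that $G_\pm\ge-2\mu^2/5$ when $|\mu|>1$, and that $G_\pm\ge0$ when $|\mu|\le1$. As before, $\zeta\in[0,1]$ in $G_-$.

*The case $|\mu|>1$.* By (6),
$$G_+\ge-\frac{5(9+\mu^2)}{128}\ge-\frac25\mu^2 .$$
By (4), $e-\zeta a\ge0$ for $\zeta\in[0,1]$, so
$$G_-\ge-A\,\mathrm E\big[x^2\zeta h(1-\zeta h)\big]\ge-\frac{S}{10}\ge-\frac25\mu^2 .$$

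From now on $|\mu|\le1$. Chebyshev's association inequality will be used several times. It states that, under any probability law, an increasing and a decreasing function of $|x|$ have non-positive covariance.

*The bound on $G_-$.* From (4) and $b-v=g\,\mathrm E[x^4h^2]$,
$$G_-=(1-\zeta)(e-A\zeta v)+\zeta g\big(2v-A\,\mathrm E[x^4h^2]\big).$$
Association gives $v\le b\le Se\le2e$, so the first term is non-negative. Association under the law of $x$ weighted by $x^2$ gives
$$\mathrm E[x^4h^2]\le\frac{\mathrm Ex^4}{S}\,v=\frac{3+6\mu^2+\mu^4}{1+\mu^2}\,v\le5v .$$
So the second term is non-negative too.

*The bound on $G_+$.* It must be shown that $(a-b/4)^2\le\frac85ev$. Let $\mathrm E_0$ denote expectation when $x\sim N(0,1)$, and put $b_0=\mathrm E_0[x^2h]$. For even functions $f$,
$$\mathrm Ef(x)=\exp(-\mu^2/2)\,\mathrm E_0[f(x)\cosh\mu x].$$
Association under the standard normal law weighted by $x^2$ then gives $b\le Sb_0$.

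Conditioning on $|x|$ shows that $a=\mathrm E[x^2h\varphi]$, where
$$\varphi=1-\frac{\mu\tanh(\mu x)}x .$$
The function $\varphi$ increases with $|x|$, is at least $1-\mu^2$, and satisfies $\mathrm E[x^2\varphi]=\mathrm E[\varepsilon x]=1$. One more use of association yields $(1-\mu^2)b\le a\le b/S$. Hence
$$a-\frac b4\le\Big(1-\frac S4\Big)b_0,\qquad\frac b4-a\le\frac b4\le\frac{b_0}2 .$$
Both right sides are at most $(1-\mu^2/2)b_0$. Therefore
$$|a-b/4|\le\exp(-\mu^2/2)\,b_0 . \tag{7}$$

To evaluate $b_0$, write a standard normal variable as $T\cos\Theta$. Here $\Theta$ is uniform on $[0,2\pi]$ and independent of $T$, and $\mathrm P(T>u)=\exp(-u^2/2)$. Averaging over $\Theta$ gives $\mathrm E_0h=\mathrm E(1+gT^2)^{-1/2}$. Thus, for $g>0$,
$$b_0=\frac{1-\mathrm E_0h}g=\int_0^\infty\frac{u\exp(-u^2/2)}{(1+gu^2)^{3/2}}\,du=\sqrt{\frac\pi2}\ \mathrm E_0\big[|x|h^{3/2}\big].$$
By the Cauchy–Schwarz inequality and $\cosh\ge1$,
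$$\sqrt{ev}\ge\mathrm E\big[|x|h^{3/2}\big]\ge\sqrt{2/\pi}\,\exp(-\mu^2/2)\,b_0 .$$
Together with (7), this gives $(a-b/4)^2\le\frac\pi2ev\le\frac85ev$. ∎

## 4. Discussion and examples

### 4.1. A design with three clusters

Here $x$, $\mu$ and $\varepsilon$ are again vectors. Let $n\ge2$ and $K\ge1$. Divide the coordinates into groups $I_0,\dots,I_4$, where $|I_0|=n-2$ and $|I_j|=k_j\ge1$ for $j=1,2,3$. The group $I_4$ contains any remaining coordinates. For $j=1,2,3$ put
$$W_j=\sum_{i\in I_j}x_i^2,\qquad w_j=\mathrm EW_j=\sum_{i\in I_j}(1+\mu_i^2).$$
For $W\in(0,\infty)^3$, let $\pi(W)$ be the probability vector proportional to $(K^2/W_1,\,1/W_2,\,1/W_3)$, and let
$$Z(W)=(\pi_1,\,-K\pi_2,\,K\pi_3).$$

**Lemma 4.1.** *For every $\mu$ there are designs with distinct positive eigenvalues whose GDoF converge to a number $G$ satisfying*
$$G=n-2+\sum_{j=1}^3k_j\big(1-Z_j(w)\big)+O\Big(K+K\,\frac{\max_jk_j}{\min_jw_j}\Big).$$
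*The implied constant is absolute.*

*Proof.* Let $\mathcal E(\lambda)=\operatorname{span}(\lambda,\dots,\lambda^n)$, with powers taken elementwise. The fit is the projection of $x$ on $\operatorname{diag}(x)\mathcal E(\lambda)$. If the $n$-dimensional spaces $\mathcal E(\lambda)$ converge, the fits converge almost surely. Since $\|\hat x\|\le\|x\|$, the expectations in (3) converge as well.

Assign the eigenvalues $T,2T,\dots,(n-2)T$ to $I_0$. Assign the values
$$\eta/K,\qquad1,\qquad1+\eta,\qquad0$$
to $I_1,I_2,I_3,I_4$ respectively, with $T$ large and $\eta>0$ small. There are $n+1$ distinct non-zero values. So $\mathcal E(\lambda)$ has dimension $n$ and is a limit of spaces arising from distinct positive eigenvalues.

First let $T\to\infty$. The polynomials $u(\xi/T)$, with $u(0)=0$ and $\deg u\le n-2$, take arbitrary values on $I_0$ and tend to zero elsewhere. For $f\in\operatorname{span}(\xi,\xi^2)$, the polynomial $f(\xi)\prod_{l=1}^{n-2}(1-\xi/(lT))$ vanishes on $I_0$ and tends to $f$ elsewhere.

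Next let $\eta\to0$. On $(I_1,I_2,I_3)$, the polynomials $\xi$ and $\xi(1-\xi)/\eta$ tend to $(0,1,1)$ and $(1/K,0,-1)$. The limiting space therefore consists of the vectors that are arbitrary on $I_0$, zero on $I_4$, and equal on $I_1,I_2,I_3$ to constants with $K\omega_1-\omega_2+\omega_3=0$.

The limiting fit reproduces $x$ on $I_0$ and vanishes on $I_4$. On the three clusters, its relative residuals minimise $\sum_jW_jz_j^2$ subject to $Kz_1-z_2+z_3=K$. The solution is $Z(W)$. Since $W_j\,\partial Z_j/\partial W_j=-Z_j(1-\pi_j)$, integration by parts gives
$$G=n-2+\sum_{j=1}^3\mathrm E\big[k_j(1-Z_j(W))+2Z_j(W)(1-\pi_j(W))\big].$$
The terms $2Z_j(1-\pi_j)$ contribute at most $2K$ in absolute value.

It remains to replace $W$ by $w$. With $Y_j=W_j/w_j$,
$$\pi_j(W)=\frac{\pi_j(w)/Y_j}{\sum_l\pi_l(w)/Y_l}.$$
This function of $Y$ lies in $[0,1]$. Its first and second derivatives on $[1/2,3/2]^3$ are bounded by an absolute constant. Its first-order Taylor remainder at $\mathbf 1$ is thus $O(\|Y-\mathbf 1\|^2)$ on all of $(0,\infty)^3$.

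Finally, $\mathrm EY_j=1$ and $\operatorname{Var}Y_j\le4/w_j$. Hence $\mathrm EZ_j(W)=Z_j(w)+O(K/\min_lw_l)$. ∎

In particular, the choice $\mu=0$ and $K=k_1=k_2=k_3=1$ gives $G=n+O(1)$. This will be called the trivial choice.

### 4.2. Extreme models

*Proof of Theorem 2.2.* a) Let
$$f(k)=\frac{3k-\sqrt{k(k+\rho)}}2,\qquad k_*=\min\Big\{m,\frac\rho{16+12\sqrt2}\Big\},$$
so that $L(m,\rho)=f(k_*)$. If $k_*<1$, then $L>-2$ and the trivial choice suffices.

Otherwise put $k=\min\{\lfloor k_*\rfloor,m-n\}$ and $K=\sqrt{1+\rho/k}$. Then
$$k\ge k_*/2,\qquad0\le k_*-k\le n,\qquad3+2\sqrt2\le K=O\big(\sqrt{1+\rho/m}\big).$$
Take $(k_1,k_2,k_3)=(1,1,k)$. Place signal only on $I_1$ and $I_2$, in such a way that
$$w=\big(K(K-1)k,\ (K-1)k,\ k\big).$$
This gives $\|\mu\|^2=\rho-2$ and
$$\pi(w)=\frac{(K,\,1,\,K-1)}{2K},\qquad Z(w)=\Big(\frac12,\,-\frac12,\,\frac{K-1}2\Big).$$
By Lemma 4.1,
$$G=n+\frac{k(3-K)}2+O(K)=n+f(k)+O(K).$$
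Since $|f'|=O(K)$ on $[k,k_*]$, it follows that $G=L(m,\rho)+O(nK)$.

b) Exchange the roles of $I_2$ and $I_3$. With $k=m-n$ and $K=\sqrt{1+\rho/k}\ge\sqrt2$, take
$$(k_1,k_2,k_3)=(1,k,1),\qquad w=\big(K(K-1)k,\ k,\ (K-1)k\big).$$
This is possible because $\rho\ge m\ge k+2$ implies $(K-1)k\ge1$. Again $\|\mu\|^2=\rho-2$, and now $Z(w)=(\frac12,-\frac{K-1}2,\frac12)$. Therefore
$$G=n+H(k,\rho)+O(K)=H(m,\rho)+O(nK).$$
Since $k\ge m/2$, one has $K=O(\sqrt{1+\rho/m})$. ∎

*Proof of Theorem 2.3(b).* For $t^2\le8$ the trivial choice suffices. Let $q>3$ and put
$$K=\frac{q^2-1}{q-3},\qquad\kappa=\frac{(K,\,1,\,q)}{K+1+q},\qquad M=m-n+2,\qquad k_j=\lfloor M\kappa_j\rfloor .$$
If some $k_j$ is zero, then $m=n+O_t(1)$ and the trivial choice again suffices.

Otherwise set $\mu_i=t$ on $I_1\cup I_2$ and $\mu_i=0$ elsewhere. Then $w=(q^2k_1,q^2k_2,k_3)$, and so $\pi(w)=\kappa+O_t(1/M)$. Consequently
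$$\sum_jk_jZ_j(w)=M\,\frac{K(K-1+q^2)}{(K+1+q)^2}+O_t(1)=M\,\frac{(q-1)^2}{4(q-2)}+O_t(1).$$
The last fraction is $1+\gamma(t)$. Lemma 4.1 gives
$$G=n-2-\gamma(t)M+O_t(1)=-\gamma(t)\,m+O_t(n).\qquad∎$$

**Example 4.2.** Let $n=2$ and $t^2=15$, so that $K=15$. The clusters contain 75%, 5% and 20% of the principal axes, and only the first two carry signal. As $m$ grows, their shrinkages tend to $1/4$, $7/4$ and $-2$. The average shrinkage, which is the limit of $\mathrm{GDoF}/m$, is $-1/8$. The negative contribution comes entirely from the axes that have the largest eigenvalues and contain only noise.

### 4.3. One direction, and well-conditioned designs

*Proof of the second claim in Proposition 2.5.* Take $\lambda=(1,1/R)$ and $\mu=(B,R)$, with $B$ fixed and $R\to\infty$. Then $\Lambda x\to(x_1,1)$ and $x/R\to(0,1)$. Hence $\hat x/R\to(x_1,1)/(1+x_1^2)$. By (3) and dominated convergence,
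$$\frac{\mathrm{GDoF}}R\to\mathrm E\,\frac{\varepsilon_1x_1}{1+x_1^2}=\mathrm E\,\frac{1-x_1^2}{(1+x_1^2)^2}.$$
The last expectation is asymptotic to $-B^{-2}$ as $B\to\infty$. Fix $B$ so that it is negative, and take $R=\sqrt{\rho-B^2}$. ∎

Thus the one-direction result of [8] does need a condition on the eigenvalues.

**Remark 4.3.** The extreme designs above are ill-conditioned, and some spread of the spectrum is necessary. If $\max_i\lambda_i\le2\min_i\lambda_i$, Lemma 3.1 gives $|\zeta_i|\le1$. Then, almost surely,
$$\sum_i\frac{\partial\hat x_i}{\partial x_i}-n=\sum_ih_i\big(1-\zeta_i(2h_i-1)\big)\ge0 .$$
So the eigenvalue ratio 2 in the sufficient condition of [4, Section 4.2] cannot be lowered.

## 5. Conclusions

For Gaussian errors, the counterexamples of [4] can be strengthened until the GDoF reach about $-0.043\,\|X\beta\|^2/\sigma^2$, and no further. Two directions suffice for this, whereas one direction does not.

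The bound has a direct meaning for prediction. The expected squared error on a fresh response at the same design equals the expected residual sum of squares plus $2\sigma^2\,\mathrm{GDoF}$ [3]. PLS can therefore fit new responses better than those from which it was computed. The advantage is at most $(3-2\sqrt2)\|X\beta\|^2/2$, about 8.6% of the squared signal, and this constant is best possible.

For fixed $n\ge2$, unboundedly negative GDoF become possible exactly when the principal coefficients are allowed to exceed $\sqrt8$ standard errors by a fixed margin. The largest bound on these coefficients that guarantees $\mathrm{GDoF}\ge n$ lies between $1$ and $\sqrt8$. Its exact value is not determined here.

## References

[1] M. Blazère, F. Gamboa and J.-M. Loubes (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

[2] S. de Jong (1993). PLS fits closer than PCR. *J. Chemometrics* 7, 551–557.

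[3] B. Efron (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 619–632.

[4] P. Foschi (2025). The geometry of PLS shrinkages. arXiv:2510.14430.

[5] I. E. Frank and J. H. Friedman (1993). A statistical view of some chemometrics regression tools. *Technometrics* 35, 109–135.

[6] L. Hucker, M. Reiß and T. Stark (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

[7] L. Janson, W. Fithian and T. Hastie (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika* 102, 479–485.

[8] N. Krämer and M. Sugiyama (2011). The degrees of freedom of partial least squares regression. *J. Amer. Statist. Assoc.* 106, 697–705.

[9] H. Martens and T. Næs (1989). *Multivariate Calibration*. Wiley.

[10] A. S. Nemirovskii (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* 26(2), 7–16.

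[11] C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

[12] J. Ye (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93, 120–131.
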